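# A Logarithmic Training Threshold for Full Consistency of Inductive Node-split Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive node-split cross-validation (INCV) clusters a set of training nodes, labels the held-out nodes by a one-vs-all rule, and fits a block model to the subgraph they span. With unrestricted block probabilities, it is known only to avoid underestimating the number of communities. We study overestimation in column-wise identifiable stochastic block models with a fixed number of communities of linear size. Let $d$ be the order of the expected degree in the training graph and $m$ the number of test nodes. If $d\gg\log m$, as in the existing theory, then INCV with a balanced and sufficiently accurate clustering overestimates with probability tending to one. With less training data it can be fully consistent without a penalty, because splitting a community makes the induction step err exponentially more often. We give two explicit exponents $H$ and $J_*$ that decide the matter. Suppose that the training and test degrees diverge and $d/\log m\to\beta\neq1/H$. Then INCV is consistent for every balanced, asymptotically pure clustering if and only if $H<J_*$ and $\beta H<1$. The condition $H<J_*$ holds on a nonempty open set of models. The positive result extends to large bounded degree, and we verify the clustering conditions for size-constrained least squares.

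**Keywords:** cross-validation, stochastic block models, overfitting, phase transition

**Mathematics Subject Classification (2020):** 62F12, 62H30

## 1 Introduction

Fitting a stochastic block model (SBM; Holland et al., 1983) requires a choice of the number of communities. Penalized likelihoods (Wang and Bickel, 2017) and sequential tests (Jin et al., 2023) make this choice consistently, but they need a calibrated penalty or threshold. Cross-validation (CV) is attractive because it needs neither.

Network CV has been built on node splitting (Chen and Lei, 2018), edge sampling (Li et al., 2020), subsampling (Chakrabarty et al., 2025) and data fission (Wang and Wang, 2026). For the general SBM, each of these papers proves *half-consistency*: the true number $K^*$ is not underestimated. Yang et al. (2025) also exclude overestimation, by adding a penalty.

The closest work is that of Zhang et al. (2026), who introduced INCV. They prove full consistency when the validation model is restricted to one within-community and one between-community probability. With unrestricted probabilities they prove half-consistency, argue that splitting a true community produces no detectable loss gap, and observe over-selection numerically. They leave open whether CV alone can be fully consistent in that setting, and under what structural conditions.

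In this article, we answer these questions for their unrestricted procedure, left unchanged. The key point is that splitting a community *does* create a loss gap, through the induction step. A smaller training class has a noisier edge density, so it attracts more test nodes from other communities. Each such node raises the validation loss by the order of the test degree, whereas the extra parameters lower it by only $O_P(1)$. This protection lasts only as long as the overfitted classifier still makes mistakes. The existing theory assumes so much training data that it makes none.

Our results concern a fixed number of communities of linear size, under the identifiability condition of Zhang et al. (2026). They hold for both the likelihood and the mean squared error (MSE) objectives.

1. **Consistency.** Assume an explicit condition $H<J_*$ and a test degree bounded away from zero. With any balanced and nearly pure clustering, INCV is fully consistent when $d$ lies between a large constant and $(1-\epsilon)H^{-1}\log m$ (Theorem 2). In the equal-size affiliation model, the overfitted clusterings need only be balanced (Theorem 1).
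2. **Overfitting.** The constant $H^{-1}$ is sharp over this class of clusterings. When $d\gg\log m$, every balanced and sufficiently accurate clustering leads to overestimation with probability tending to one (Theorem 3).
3. **A structural obstacle.** If $H\ge J_*$ and both degrees diverge, no training size works for the whole class. In some two-community models, INCV fails even with exact training labels (Theorem 4).

That a smaller training set can restore consistency is familiar from regression (Shao, 1993; Yang, 2007). Here the requirement is far more severe: in a dense network, even $\sqrt n$ training nodes are too many. Chernoff exponents for classifying a single node are also familiar, from the theory of community recovery (Abbe and Sandon, 2015; Zhang and Zhou, 2016). What we add is their comparison across candidate numbers of communities.

Section 2 describes the model and the procedure. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in Appendix A.

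## 2 The Model and the INCV Procedure

### 2.1 The Stochastic Block Model

The $n$ nodes carry labels $\phi^*:[n]\to[K^*]$. The adjacency matrix $A$ is symmetric, with independent entries above the diagonal satisfying
$$\Pr(A_{ij}=1)=\rho\,p_{\phi^*(i)\phi^*(j)}.$$
The nodes are split uniformly at random into a training set $\mathcal N^{(1)}$ of size $n_1$ and a test set $\mathcal N^{(2)}$ of size $m=n-n_1$. This divides $A$ into blocks $A^{(11)}$, $A^{(12)}$ and $A^{(22)}$. We call $d=n_1\rho$ the *training degree* and $m\rho$ the *test degree*. The next two assumptions hold throughout.

*Assumption* 1 (Regime). The integers $2\le K^*<K_{\max}$ and the symmetric matrix $(p_{uv})$, with entries in $(0,1)$, are fixed. The proportion of nodes in community $u$ tends to $\pi_u>0$. The scale $\rho=\rho_n\in(0,1]$ tends to some $\rho_0\in[0,1]$. Finally, $n_1\to\infty$ and $m^2\rho\to\infty$.

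*Assumption* 2 (Column-wise identifiability; Zhang et al., 2026). For each $v$, the function $u\mapsto p_{uv}$ has a unique maximizer $\zeta(v)$, and $\zeta$ is a bijection.

### 2.2 The INCV Procedure

For each $K\in\{2,\dots,K_{\max}\}$, INCV takes three steps.

**Clustering.** A *clustering scheme* supplies a labeling $\psi_K:\mathcal N^{(1)}\to[K]$. We require only that, given the split, these labelings be independent of $(A^{(12)},A^{(22)})$. This covers every algorithm run on $A^{(11)}$. It also covers labelings built from $\phi^*$, which we use in lower bounds.

**Classification.** For a test node $j$, let $D_k$ be the average of $A_{ij}$ over the training nodes $i$ in class $k$. The node receives the label $\hat\phi_K(j)=\arg\max_kD_k$. Empty classes are ignored and ties go to the smallest index.

**Validation.** For a labeling $\phi$ of the test nodes, set
$$L(\phi)=\min_{b}\sum_{i<j,\ i,j\in\mathcal N^{(2)}}\ell\big(A_{ij},b_{\phi(i)\phi(j)}\big),$$
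where $b$ ranges over all symmetric matrices with entries in $[0,1]$. The likelihood objective is $\ell(x,y)=-x\log y-(1-x)\log(1-y)$. The MSE objective is $\ell(x,y)=(x-y)^2/\rho$, where the factor $1/\rho$ is only a normalization.

The estimate $\hat K$ is any minimizer of $L(\hat\phi_K)$. This is the validation-MLE version of Algorithm 1 in Zhang et al. (2026), with no penalty and no rebalancing of test labels.

## 3 Consistency and Inconsistency of INCV

Fix a constant $0<\alpha<\min_u\pi_u/K_{\max}$.

**Definition 1** (Balance and purity). The *impurity* of a labeling $\phi$ with values in $[K]$ is
$$r(\phi)=\min_{\sigma:[K]\to[K^*]}\#\{i:\sigma(\phi(i))\neq\phi^*(i)\}.$$
For a minimizing $\sigma$, we call $\sigma(k)$ the *parent* of class $k$. A scheme is *balanced* if, with probability tending to one, every class of every $\psi_K$ with $K\ge K^*$ has at least $\alpha n_1$ nodes. It is *$\eta$-pure* if, with probability tending to one, $r(\psi_K)\le\eta n_1$ for all $K\ge K^*$. It is *asymptotically pure* if it is $\eta$-pure for every $\eta>0$.

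A pure labeling may split communities but does not mix them. Nothing is assumed about $K<K^*$.

Let $\mathrm{kl}$ denote the Bernoulli Kullback–Leibler divergence. Put $h(t,p)=\mathrm{kl}(\rho_0t,\rho_0p)/\rho_0$ if $\rho_0>0$, and $h(t,p)=t\log(t/p)-t+p$ if $\rho_0=0$.

**Definition 2** (Induction exponents). For $u\ne\zeta(v)$ and $a>0$, let
$$I_{vu}(a)=\min_{t\in(0,1)}\big\{\pi_{\zeta(v)}h(t,p_{\zeta(v)v})+a\,h(t,p_{uv})\big\},\qquad I_u(a)=\min_{v:\,\zeta(v)\ne u}I_{vu}(a).\tag{1}$$
Define
$$J_*=\min_uI_u(\pi_u),\qquad H=\max_uI_u(\pi_u/2),\qquad J_-=\min_uI_u(\alpha).$$
For a training labeling $\psi$ with parent map $\sigma$, let $J(\psi)=\min_kI_{\sigma(k)}\big(|\psi^{-1}(k)|/n_1\big)$.

The minimizing $t$ in (1) lies strictly between $p_{uv}$ and $p_{\zeta(v)v}$. Hence $I_{vu}$ and $I_u$ are positive, continuous and strictly increasing in $a$.

Roughly, a class of $an_1$ training nodes from community $u$ wrongly attracts a test node with probability $e^{-dI_u(a)}$. Thus $J_*$ is the error exponent of the true partition, and $H$ is the exponent of the least harmful halving of a community.

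### 3.1 Affiliation Block Models

We start with data from an affiliation model. The validation model is still unrestricted, so the pooling argument of Zhang et al. (2026) is unavailable.

**Theorem 1** (Arbitrary overfitted clusterings). *Let $\pi_u=1/K^*$, $p_{uu}=p$, and $p_{uv}=q<p$ for $u\ne v$. Suppose that $m\rho$ is bounded away from zero. There are constants $\eta,\epsilon>0$ and $d_0$ with the following property. If the scheme is balanced, $\Pr(r(\psi_{K^*})\le\eta n_1)\to1$, and*
$$d_0\le d\le(1+\epsilon)J_*^{-1}\log m,$$
*then $\Pr(\hat K=K^*)\to1$.*

### 3.2 General Stochastic Block Models

**Theorem 2** (Full consistency below the threshold). *Suppose that $H<J_*$ and that $m\rho$ is bounded away from zero. For each $\epsilon\in(0,1)$ there are constants $\eta>0$ and $d_0$ with the following property. If the scheme is balanced and $\eta$-pure, and*
$$d_0\le d\le(1-\epsilon)H^{-1}\log m,$$
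*then $\Pr(\hat K=K^*)\to1$.*

The condition $H<J_*$ says that halving any community creates an error more likely than all errors under the true partition. It is an open condition on $(\pi,(p_{uv}))$, and it holds whenever $I_u(\pi_u)$ does not depend on $u$.

For the converse results, the *halving scheme for community $u$* takes $\psi_{K^*}=\phi^*$. It obtains $\psi_{K^*+1}$ by dividing the training nodes of community $u$ as evenly as possible into two classes. For larger $K$ it uses any balanced refinement of $\phi^*$.

**Theorem 3** (Overfitting above the threshold). *Let the scheme be balanced, with $r(\psi_K)=o_P(n_1/\sqrt d)$ for $K\in\{K^*,K^*+1\}$. Suppose that $J(\psi_{K^*+1})\ge J-o_P(1)$ for a constant $J>0$, and that*
$$\liminf_{n\to\infty}\ dJ/\log m>1.$$
*Then $\Pr(\hat K>K^*)\to1$.*

One can take $J=J_-$ for every such scheme. For the halving scheme of a community attaining $H$, one can take $J=\min(H,J_*)$.

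*Remark* 1. Corollary 2 of Zhang et al. (2026) proves half-consistency under conditions that imply $d/\log n\to\infty$ and $m^2\rho\to\infty$. By Theorem 3, its conclusion cannot be upgraded under those conditions: the probability of selecting $K^*$ tends to zero for all the schemes above.

**Theorem 4** (A structural obstacle). *Suppose that $d\to\infty$ and $m\rho\to\infty$, at arbitrary rates.*

*(a) If $H\ge J_*$, there is a balanced, asymptotically pure scheme for which $\Pr(\hat K>K^*)\to1$.*

*(b) If $K^*=2$, $\zeta$ is the identity and $I_1(\pi_1/2)>I_2(\pi_2)$, then the halving scheme for community 1 has this property.*

Theorems 2, 3 and 4(a) immediately give the following characterization.

**Corollary 1.** *Suppose that $d\to\infty$, $m\rho\to\infty$ and $d/\log m\to\beta\in[0,\infty]$, with $\beta H\ne1$. Then $\Pr(\hat K=K^*)\to1$ for every balanced, asymptotically pure scheme if and only if*
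$$H<J_*\qquad\text{and}\qquad\beta H<1.$$

*Remark* 2. Each proof shows that certain strict inequalities between losses hold with probability tending to one. The conclusions therefore persist when losses are averaged over a fixed number of splits satisfying the hypotheses, as in $F$-fold INCV.

### 3.3 Clustering Methods

The purity conditions hold for standard methods, including at overfitted values of $K$. Write $\Theta=(\rho p_{\phi^*(i)\phi^*(j)})_{i,j\in\mathcal N^{(1)}}$.

**Proposition 1.** *Let $d\ge1$. Choose $\psi_K$ among the labelings whose $K$ classes all have at least $\alpha n_1$ nodes, in either of the following ways.*

*(a) Minimize $\sum_{i<j}(A^{(11)}_{ij}-b_{\psi(i)\psi(j)})^2$ over $\psi$ and symmetric $b$.*

*(b) Take a constant-factor approximate solution of $K$-means on the rows of a best rank-$K$ approximation to $\tilde A$. Here $\tilde A$ is computed from $A^{(11)}$ and satisfies $\|\tilde A-\Theta\|_{\rm op}\le C_1\sqrt d$ with probability tending to one, for a constant $C_1$.*

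*Then there is a constant $C$ such that, with probability tending to one, $r(\psi_K)\le Cn_1/d$ for all $K^*\le K\le K_{\max}$.*

In (b), $\tilde A=A^{(11)}$ is allowed when $d\ge\log n_1$ (Lei and Rinaldo, 2015, Theorem 5.2). For sparser graphs, see the degree regularization of Le et al. (2017).

**Corollary 2.** *Use either method in Proposition 1, and fix $\epsilon\in(0,1)$.*

*(a) If $d\ge(1+\epsilon)J_-^{-1}\log m$, then $\Pr(\hat K>K^*)\to1$.*

*(b) If $H<J_*$ and $m\rho$ is bounded away from zero, there is $d_0$ such that $d_0\le d\le(1-\epsilon)H^{-1}\log m$ implies $\Pr(\hat K=K^*)\to1$.*

## 4 Examples

When $\rho_0=0$, the minimum in (1) is explicit:
$$\min_t\{a'h(t,p)+a\,h(t,q)\}=a'p+aq-(a'+a)\,p^{a'/(a'+a)}q^{a/(a'+a)}.$$

**Example 1.** Let the communities have equal sizes, with $p_{uu}=p$ and $\max_{v\ne u}p_{uv}=q<p$ for every $u$. The other entries are arbitrary. This includes the equal-size banded design in Section B.3 of Zhang et al. (2026). Here $I_u(\pi_u)$ does not depend on $u$, so $H<J_*$. If $\rho_0=0$, then
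$$J_*=\frac{(\sqrt p-\sqrt q)^2}{K^*},\qquad H=\frac{2p+q-3p^{2/3}q^{1/3}}{2K^*}.$$

**Example 2.** Take any model with $H<J_*$ and use size-constrained least squares. Ten-fold INCV is fully consistent if $n\rho$ exceeds a large constant and is $o(\log n)$. It overestimates with probability tending to one if $n\rho\gg\log n$. If $\rho=1$, a single split with $n_1=\lceil\sqrt{\log n}\rceil$ is consistent, while one with $n_1=\lceil\sqrt n\rceil$ overestimates.

**Example 3.** Let $\rho_0=0$, $\pi=(1/2,1/2)$, and $(p_{11},p_{12},p_{22})=(0.2,0.1,0.8)$. Then $I_2(1/2)\approx0.0086$ and $I_1(1/4)=0.125$, so Theorem 4(b) applies. Halving community 1 reduces the number of induction errors, and INCV rewards it.

## 5 Discussion

Unrestricted INCV can reject an overfitted partition because that partition classifies new nodes less accurately. This explains both the logarithmic limit on the training degree and the structural condition.

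Several limits of the results should be kept in view. We do not treat the boundary $\beta H=1$. The constant $1/H$ is sharp over the class of schemes; for a particular algorithm, Corollary 2 places the transition between $1/H$ and $1/J_-$. The scheme in Theorem 4(a) is adversarial, so a particular algorithm may still succeed when $H\ge J_*$. Our results concern the one-vs-all rule with probabilities fitted on $A^{(22)}$, and say nothing about the plug-in variant. Finally, they are limits of this criterion, not information-theoretic limits on estimating $K^*$.

## A Proofs

Constants $c,C>0$ do not depend on $n$ or $d$. The community proportions in both parts of the split converge in probability to $\pi$. We condition on the split and the training labelings, and assume that each community makes up a fraction at least $\min_u\pi_u/2$ of each part.

A *block* of a labeling is the set of node pairs carrying a given unordered pair of labels. A *cell* of $\phi$ is a nonempty block of the joint labeling $(\phi,\phi^*)$. All pairs in a cell $T$ have the same edge probability $\theta_T$. Write
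$$G(\phi)=L(\phi)-L(\phi^*),\qquad G_K=G(\hat\phi_K).$$

### A.1 Supporting Lemmas

**Lemma A.1.** *Let $V$ be the training or test set, and let $\phi:V\to[K]$ have $r=r(\phi)\ge1$, with $K\le K_{\max}$. For large $n$, some block of $\phi$ contains cells $T,T'$ with $|\theta_T-\theta_{T'}|\ge c\rho$ and $|T|,|T'|\ge cr|V|$.*

*Proof.* Let $N_{kv}$ count the nodes of community $v$ in class $k$. There are $k$ and $v\ne v'=\sigma(k)$ with $N_{kv'}\ge N_{kv}\ge r/(KK^*)$. By Assumption 2, some $w$ has $p_{wv}\ne p_{wv'}$. Some class $l$ has $N_{lw}\ge c|V|$. The cells $\{(k,v),(l,w)\}$ and $\{(k,v'),(l,w)\}$ lie in the block $\{k,l\}$, and each has at least $N_{kv}(N_{lw}-1)/2$ pairs. ∎

**Lemma A.2** (Loss and impurity). *If $\phi:\mathcal N^{(2)}\to[K]$ is independent of $A^{(22)}$, then*
$$c\,m\rho\,r(\phi)-O_P(1)\le G(\phi)\le C\,m\rho\,r(\phi)+O_P(1).$$

*Proof.* Condition on $\phi$ and let $\chi=(\phi,\phi^*)$. Let $\bar A_T$ be the edge density of cell $T$. The variable
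$$W=\sum_T|T|(\bar A_T-\theta_T)^2/\rho$$
has mean at most the number of cells, so $W=O_P(1)$.

Let $\Delta(x,y)=\mathrm{kl}(x,y)$ for the likelihood and $\Delta(x,y)=(x-y)^2/\rho$ for the MSE. For $\phi'\in\{\phi,\phi^*\}$,
$$L(\phi')-L(\chi)=\min_b\sum_T|T|\,\Delta(\bar A_T,b_T),\tag{2}$$
where $b_T$ is constant on each block of $\phi'$.

Since $\mathrm{kl}(x,y)\le(x-y)^2/\{y(1-y)\}$, we have $\Delta(x,y)\le C(x-y)^2/\rho$ whenever $y=\rho p_{uv}$. Taking $b_T=\theta_T$ gives $0\le L(\phi^*)-L(\chi)\le CW$. For $\phi'=\phi$, take $b=\rho p_{\sigma(k)\sigma(l)}$ on block $\{k,l\}$. This differs from the true probability on at most $m\,r(\phi)$ pairs, so (2) is at most $CW+Cm\rho\,r(\phi)$. The upper bound follows.

For the lower bound, let $g(x)=\sqrt x$ for the likelihood and $g(x)=x/\sqrt\rho$ for the MSE. Then $\Delta(x,y)\ge(g(x)-g(y))^2$ and $(g(\bar A_T)-g(\theta_T))^2\le C(\bar A_T-\theta_T)^2/\rho$. Therefore
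$$L(\phi)-L(\chi)\ge\tfrac12\min_b\sum_T|T|\,(g(\theta_T)-g(b_T))^2-CW.$$
If $r(\phi)\geq1$, the two cells of Lemma A.1 share the same $b_T$ and have $(g(\theta_T)-g(\theta_{T'}))^2\ge c\rho$. They contribute at least $c\,m\rho\,r(\phi)$. Subtracting $L(\phi^*)-L(\chi)\le CW$ completes the proof. ∎

Given a training labeling $\psi$, the induced labels of the test nodes are independent. Let $Q(k\mid v)$ be the probability that a test node of community $v$ receives label $k$. Define the *confusion probability*
$$\xi(\psi)=\max_k\max_{v\ne v'}\min\{Q(k\mid v),Q(k\mid v')\},\qquad \xi_K=\xi(\psi_K).$$

**Lemma A.3** (Impurity and confusion). *We have $\Pr(r(\hat\phi_K)\ge1)\le Km\xi_K$ and*
$$c\,m\xi_K-O_P(1)\le r(\hat\phi_K)\le C\,m\xi_K+O_P(1).$$

*Proof.* Let $s(k)$ maximize $Q(k\mid v)$ over $v$. Then $Q(k\mid v)\le\xi_K$ for $v\ne s(k)$. The impurity is at most the number of test nodes with $s(\hat\phi_K(j))\ne\phi^*(j)$. This number is a sum of independent indicators with mean at most $Km\xi_K$.

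If $(k,v,v')$ attains $\xi_K$, then $r(\hat\phi_K)\ge\min(N_{kv},N_{kv'})$. Both counts are binomial with mean at least $c\,m\xi_K$.

Finally, a sum $X$ of independent indicators with mean $\mu>0$ satisfies $|X-\mu|\le\mu/2+(X-\mu)^2/(2\mu)$. The last term has mean at most $1/2$. ∎

When $m\rho$ is bounded away from zero, Lemmas A.2 and A.3 give
$$c\,m\xi_K-O_P(1)\le\frac{G_K}{m\rho}\le C\,m\xi_K+O_P(1).\tag{3}$$

**Lemma A.4** (Comparison). *There is a constant $\kappa>0$ such that the following hold with probability tending to one.*

*(a) If $\xi_{K^*}\le\kappa$, then $G_K>G_{K^*}$ for all $K<K^*$.*

*(b) If $\xi_{K^*}\le\kappa\xi_K$, then $G_K>G_{K^*}$, provided that $m\rho$ is bounded away from zero and $m\xi_K\to\infty$ in probability.*

*Proof.* For $K<K^*$, some community is not a parent, so $r(\hat\phi_K)\ge cm$ and $G_K\ge cm^2\rho-O_P(1)$. On the other hand, $G_{K^*}\le C\kappa m^2\rho+o_P(m^2\rho)$. This proves (a) for small $\kappa$. Part (b) follows from (3). ∎

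It remains to estimate $\xi$. Let $M_{lu}$ be the fraction of training nodes that lie in class $l$ and community $u$. Fix a nonnegative matrix $M^0$ with positive row sums $a_l$. For $x\in(0,1)^{K\times K^*}$, put
$$\bar x_l=\frac1{a_l}\sum_uM^0_{lu}x_{lu},\qquad S_v(x)=\sum_{l,u}M^0_{lu}\,h(x_{lu},p_{uv}).$$
We say that class $k$ *wins at $x$* if $\bar x_k>\bar x_l$ for all $l\ne k$.

**Lemma A.5** (Change of measure). *Suppose that $k$ wins at $x$, and let $\gamma>0$. If $\|M-M^0\|$, $|\rho-\rho_0|$ and $1/d$ are small enough, then $Q(k\mid v)\ge e^{-d(S_v(x)+\gamma)}$.*

*Proof.* Change the law of the test node's edges so that it joins each training node of class $l$ and community $u$ with probability $\rho x_{lu}$. Let $Z$ be the log-likelihood ratio of the new law to the old one.

Under the new law, $Z/d$ has mean close to $S_v(x)$ and $D_l/\rho$ has mean close to $\bar x_l$. All these variables have variance $O(1/d)$. By Chebyshev's inequality, the event that $k$ is selected and $Z\le d(S_v(x)+\gamma/2)$ has new probability at least $1/2$. Its old probability is therefore at least $\frac12e^{-d(S_v(x)+\gamma/2)}$. ∎

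**Lemma A.6** (The induction exponent). *For each $\gamma>0$ there are $\eta>0$ and $d_0$ with the following property. Let $\psi$ have $K\in[K^*,K_{\max}]$ classes, each of size at least $\alpha n_1$, and let $r(\psi)\le\eta n_1$. If the training proportions are within $\eta$ of $\pi$, $|\rho-\rho_0|\le\eta$ and $d\ge d_0$, then*
$$e^{-d(J(\psi)+\gamma)}\le\xi(\psi)\le e^{-d(J(\psi)-\gamma)}.$$

*Proof.* By compactness, it suffices to consider a sequence with $d\to\infty$, $\rho\to\rho_0$ and $M\to M^0$. Here row $k$ of $M^0$ has a single nonzero entry $a_k\ge\alpha$, in column $\sigma(k)$, and the column sums are $\pi_u$. We must show that
$$-d^{-1}\log\xi\to J^0:=\min_kI_{\sigma(k)}(a_k).$$

*Upper bound on $\xi$.* Fix $k$ and $v$ with $u:=\sigma(k)\ne\zeta(v)=:w$. Let $\bar D$ be the edge density from a test node of community $v$ to the union of the classes with parent $w$. Selection of $k$ implies $D_k\ge\bar D$.

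Put $\Lambda(s,p)=\lim\rho^{-1}\log\{1+\rho p(e^s-1)\}$. For $\theta>0$, Markov's inequality applied to $\exp\{\theta n_1(D_k-\bar D)\}$ gives
$$d^{-1}\log Q(k\mid v)\le a_k\Lambda(\theta/a_k,p_{uv})+\pi_w\Lambda(-\theta/\pi_w,p_{wv})+o(1).$$
Let $t$ attain $I_{vu}(a_k)$, and let $h'$ denote the derivative in the first argument. Choose
$$\theta=a_kh'(t,p_{uv})=-\pi_wh'(t,p_{wv})>0.$$
Since $\Lambda(s,p)=st-h(t,p)$ at $s=h'(t,p)$, we obtain
$$Q(k\mid v)\le e^{-d(I_{vu}(a_k)-o(1))}.\tag{4}$$
Of any two distinct communities, at least one has $\zeta(v)\ne\sigma(k)$. Hence $\xi\le e^{-d(J^0-o(1))}$.

*Lower bound on $\xi$.* Choose $k,v$ with $I_{vu}(a_k)=J^0$, keeping the notation $u,w,t$. We claim that
$$p_{u'v}<t\quad\text{for all }u'\ne w.\tag{5}$$
Otherwise a class $l$ with parent $u'$ would satisfy
$$I_{vu'}(a_l)\le\pi_wh(p_{u'v},p_{wv})\le\pi_wh(t,p_{wv})<J^0,$$
contradicting the definition of $J^0$.

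Set $x=t$ on the rows with parent $w$, $x=t+s$ on row $k$, and $x_{lu'}=p_{u'v}$ elsewhere. By (5), class $k$ wins for small $s>0$, and $S_v(x)\to J^0$ as $s\downarrow0$.

Now let $v'=\zeta^{-1}(u)$, which differs from $v$. Start from $x'_{lu'}=p_{u'v'}$ and raise row $k$ by $s$. Class $k$ wins, and $S_{v'}(x')\to0$ as $s\downarrow0$. Applying Lemma A.5 to both $v$ and $v'$ gives $\xi\ge e^{-d(J^0+o(1))}$. ∎

**Lemma A.7** (A pure split is rewarded). *Let $d\to\infty$, and let the scheme be balanced with $r(\psi_{K^*+1})=o_P(n_1/\sqrt d)$. Then*
$$\Pr\big(r(\hat\phi_{K^*+1})=0,\ G_{K^*+1}\ge0\big)\to0.$$

*Proof.* With probability tending to one, two classes $k,l$ share a parent $u$ and every other community has one class. Take a test node of community $v=\zeta^{-1}(u)$. The variables
$$\sqrt{n_1/\rho}\,(D_k-\rho p_{uv}),\qquad\sqrt{n_1/\rho}\,(D_l-\rho p_{uv})$$
are independent. Their means are $o(1)$ by the impurity bound, and their variances are bounded away from $0$ and $\infty$. They are asymptotically normal by Lyapunov's theorem.

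Hence $\Pr(D_k>\rho p_{uv}>D_l)\to1/4$, and likewise with $k,l$ exchanged. The remaining densities, divided by $\rho$, converge to values below $p_{uv}$. So $k$ and $l$ each receive at least $cm$ test nodes from $v$, with probability tending to one. Any other class $k'$ receives at least $cm$ test nodes from a different community.

If $r(\hat\phi_{K^*+1})=0$, the induced partition refines the true one, so $G_{K^*+1}\le0$. By (2), equality requires the blocks $\{k,k'\}$ and $\{l,k'\}$ to have equal edge densities. Given the labels, their edge counts are independent binomials with variances at least $cm^2\rho\to\infty$. Equality thus has probability tending to zero. ∎

### A.2 Proof of Theorem 1

Fix $K>K^*$. Let $\mathcal M$ be the compact set of nonnegative $K\times K^*$ matrices with row sums at least $\alpha$ and column sums $1/K^*$. Fix $M^0\in\mathcal M$. We will find a class $k$, communities $v\ne v'$, and points $x,x'$ at which $k$ wins, such that
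$$S_v(x)<J_*,\qquad S_{v'}(x')<J_*.\tag{6}$$

Say that class $l$ *coincides* with community $u$ if $M^0_{lu}$ is the only nonzero entry of its row and column. Since $K>K^*$, some community $v$ coincides with no class.

- If another community $v'$ also coincides with no class, let $k$ maximize $(M^0_{kv}+M^0_{kv'})/a_k$.
- Otherwise $v$ is a union of at least two classes. Let $k$ be one of them and take any $v'\neq v$.

In both cases $k$ maximizes $(M^0_{kv}+M^0_{kv'})/a_k$ and coincides with neither $v$ nor $v'$.

Let $t\in(q,p)$ minimize $h(t,p)+h(t,q)$, and put $\lambda=h'(t,q)=-h'(t,p)>0$. Let $x^0$ equal $t$ in columns $v,v'$ and $q$ elsewhere. Then $S_v(x^0)=S_{v'}(x^0)=J_*$ and $\bar x^0_k\ge\bar x^0_l$ for all $l$. At $x^0$, the derivative of $S_v$ in $x_{lu}$ is $-\lambda M^0_{lu}$ for $u=v$, is $\lambda M^0_{lu}$ for $u=v'$, and is zero otherwise.

Because $k$ does not coincide with $v'$, one of two cases occurs.

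- Some $l\ne k$ has $M^0_{lv'}>0$. Lower $x_{lv'}$ slightly, which decreases $S_v$. Then raise row $k$ by a much smaller amount, so that $k$ wins.
- Some $w\ne v'$ has $M^0_{kw}>0$. Raise $x_{kw}$ at unit rate and all of column $v$ at rate $s$, where $0<s<M^0_{kw}/a_k$. Then $k$ wins after any small step, and the directional derivative of $S_v$ is at most $-\lambda s/K^*$.

This produces $x$. Exchanging $v$ and $v'$ produces $x'$, and (6) follows.

Apply Lemma A.5 and take a finite cover of $\mathcal M$ for each $K>K^*$. We obtain $\gamma\in(0,J_*/2)$ such that, for large $d_0$ and with probability tending to one,
$$\xi_K\ge e^{-d(J_*-2\gamma)}\quad\text{for all }K>K^*.$$
For small $\eta$ and large $d_0$, Lemma A.6 gives $\xi_{K^*}\le e^{-d(J_*-\gamma)}$. Choose $\epsilon$ with $(1+\epsilon)(J_*-2\gamma)<J_*$, so that $m\xi_K\to\infty$. Enlarge $d_0$ until $e^{-d_0\gamma}\le\kappa$. Lemma A.4 completes the proof. ∎

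### A.3 Proof of Theorem 2

Choose $\gamma>0$ with $H+2\gamma<J_*-2\gamma$ and $(1-\epsilon)(H+2\gamma)<H$. Take $\eta$ small, and work on an event of probability tending to one.

For $K=K^*$, the parent map is a bijection and the class proportions are within $2\eta$ of the corresponding $\pi_u$. Thus $J(\psi_{K^*})\ge J_*-\gamma$.

For $K>K^*$, two classes share a parent $u$, and the smaller has at most $(\pi_u/2+\eta)n_1$ nodes. Thus $J(\psi_K)\le H+\gamma$.

Lemma A.6 now gives
$$\xi_{K^*}\le e^{-d(J_*-2\gamma)},\qquad \xi_K\ge e^{-d(H+2\gamma)}\quad(K>K^*).$$
The upper bound on $d$ implies $m\xi_K\to\infty$. For large $d_0$ we also have $\xi_{K^*}\le\kappa\xi_K\le\kappa$. Apply Lemma A.4. ∎

### A.4 Proof of Theorem 3

The hypotheses imply $d\to\infty$ and $J(\psi_{K^*})\to J_*$ in probability. They also imply $J\le J_*$, because $I_u$ is increasing and no class is asymptotically larger than its parent. By Lemma A.6, both $m\xi_{K^*}$ and $m\xi_{K^*+1}$ tend to zero in probability.

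By Lemma A.3, both induced labelings have zero impurity with probability tending to one. Then $\hat\phi_{K^*}$ is the true partition and $G_{K^*}=0$, while Lemma A.7 gives $G_{K^*+1}<0$. Lemma A.4(a) excludes $K<K^*$. ∎

### A.5 Proof of Theorem 4

In both parts, $\psi_{K^*+1}$ will halve one community exactly, and $\xi_{K^*}\to0$ by Lemma A.6. We first show that it suffices to prove
$$\xi_{K^*+1}/\xi_{K^*}\to0\quad\text{in probability}.\tag{7}$$
Choose $\kappa_n\to0$ that bounds this ratio with probability tending to one. The following statements hold outside events of vanishing probability.

If $m\xi_{K^*}\ge\kappa_n^{-1/2}$, then (3) gives $G_{K^*+1}<G_{K^*}$.

Otherwise $m\xi_{K^*+1}\le\kappa_n^{1/2}$, and Lemmas A.3 and A.7 give $G_{K^*+1}<0$. Moreover $G_{K^*}\ge0$. Indeed, it is zero if $r(\hat\phi_{K^*})=0$, and it is at least $cm\rho-O_P(1)$ otherwise.

In either case $G_{K^*+1}<G_{K^*}$, and Lemma A.4(a) excludes $K<K^*$.

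*Part (a).* For $K>K^*$, use the halving scheme of a community attaining $H$. Since $H\ge J_*$, Lemma A.6 gives $\xi_{K^*+1}=e^{-d(J_*+o_P(1))}$.

Choose $v,u$ with $I_{vu}(\pi_u)=J_*$. Let $t$ be the minimizer in (1), and let $w=\zeta(v)$. For small $\delta>0$, form $\psi_{K^*}$ from $\phi^*$ by moving $\lfloor\delta n_1\rfloor$ nodes of community $w$ into class $u$.

In Lemma A.5, set $x=t$ for community $u$ and for the unmoved nodes of community $w$. Leave all other coordinates at their values $p_{\cdot v}$. The moved nodes have value $p_{wv}>t$, so class $u$ wins by (5), and
$$S_v(x)=J_*-\delta h(t,p_{wv}).$$
For community $\zeta^{-1}(u)$, class $u$ wins without any change of measure when $\delta$ is small. Hence (7) holds for every small fixed $\delta$.

By a diagonal argument, (7) also holds for some $\delta=\delta_n$ tending to zero slowly enough. The resulting scheme is balanced and asymptotically pure.

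*Part (b).* Here $J_*=I_2(\pi_2)$ and $\xi_2=e^{-d(J_*+o_P(1))}$. By (4), a node of community 2 joins either half of community 1 with probability $o_P(\xi_2)$.

Consider a test node of community 1. Let $X_i\sim\mathrm{Bin}(s_i,\rho p_{11})$, $i=1,2$, count its edges to the two halves. Put $\bar D=(X_1+X_2)/(s_1+s_2)$, and let $Y$ be its edge density to community 2. Under the true partition $Q(2\mid2)\to1$, so eventually $\xi_2\ge\Pr(\bar D<Y)$. To prove (7), it remains to show that
$$\Pr(X_1\le s_1Y,\ X_2\le s_2Y)=o_P(\xi_2).\tag{8}$$

The minimizer in (1) is interior. Hence $\pi_1h(p_{12},p_{11})>J_*$, and some $p'\in(p_{12},p_{11})$ has $\pi_2h(p',p_{12})>J_*$. Chernoff bounds for $\bar D$ and $Y$ show that values $Y\notin[\rho p_{12},\rho p']$ contribute $o_P(\xi_2)$ to (8).

Fix $y\in[\rho p_{12},\rho p']$. Let $j_i=\lfloor s_iy\rfloor$, which is of order $d$, and let $f_i$ be the mass function of $X_i$. The ratio
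$$\frac{f_i(j+1)}{f_i(j)}=\frac{(s_i-j)\rho p_{11}}{(j+1)(1-\rho p_{11})}$$
decreases in $j$. For $|j-j_i|\le\sqrt d+2$ it equals $R(1+O(d^{-1/2}))$, uniformly in $y$, where
$$R=\frac{(1-y)\rho p_{11}}{y(1-\rho p_{11})}\in[1+c,C].$$
It follows that $\Pr(X_i\le j_i)\le Cf_i(j_i)$, and that
$$\Pr(\bar D<y)\ge\sum_{0\le z\le\sqrt d}f_1(j_1+z)f_2(j_2-1-z)\ge c\sqrt d\,f_1(j_1)f_2(j_2).$$
Therefore
$$\Pr(X_1\le s_1y,\ X_2\le s_2y)\le Cd^{-1/2}\Pr(\bar D<y).$$
Integrating over the independent variable $Y$ proves (8). ∎

### A.6 Proof of Proposition 1 and Corollary 2

The arguments adapt standard ones for least squares (Gao et al., 2015) and spectral clustering (Lei and Rinaldo, 2015). By the choice of $\alpha$, some refinement of $\phi^*$ is feasible for each $K\ge K^*$.

*Part (a).* Norms and inner products here run over pairs $i<j$. Put $E=A^{(11)}-\Theta$. Consider the sets $T$ of all pairs with one end in $U$ and the other in $U'$, for subsets $U,U'$ of the training nodes. Bernstein's inequality and a union bound over the $4^{n_1}$ choices show that, with probability tending to one, all such sets satisfy
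$$\Big|\sum_TE_{ij}\Big|\le C\big(\sqrt{|T|d}+n_1\big).\tag{9}$$
In particular, the training graph has at most $Cn_1^2\rho$ edges. Every fitted block has at least $cn_1^2$ pairs, so the fitted probabilities $\hat\Theta$ are at most $C\rho$.

Thus $\Gamma=\hat\Theta-\Theta$ is bounded by $C\rho$ and is constant on each of boundedly many cells. Optimality and (9) give
$$\|\Gamma\|^2\le2\langle E,\Gamma\rangle\le C\big(\sqrt d\,\|\Gamma\|+d\big),$$
so $\|\Gamma\|^2\le Cd$. Lemma A.1 gives $\|\Gamma\|^2\ge c\,r(\psi_K)n_1\rho^2$. Hence $r(\psi_K)\le Cn_1/d$.

*Part (b).* Let $\tilde A_K$ be the rank-$K$ approximation. Since $\Theta$ has rank at most $K$, we have $\|\tilde A_K-\Theta\|_{\rm op}\le2C_1\sqrt d$, and so $\|\tilde A_K-\Theta\|_F^2\le Cd$. The matrix $\Theta$ is feasible for the $K$-means problem. The matrix $\hat\Theta$ of fitted centers therefore satisfies $\|\hat\Theta-\Theta\|_F^2\le Cd$.

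Rows of $\Theta$ from different communities are at squared distance at least $cn_1\rho^2$. Map each class to the community whose row is nearest to its center. Each wrongly labeled node then contributes at least $cn_1\rho^2/4$ to $\|\hat\Theta-\Theta\|_F^2$, which gives the same bound.

For Corollary 2, note that $Cn_1/d\le\eta n_1$ once $d\ge C/\eta$, and that $n_1/d=o(n_1/\sqrt d)$ when $d\to\infty$. Apply Theorems 2 and 3. ∎
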